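# Which Points Can a Memoryless Hierarchical Learning Scheme Locate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stochastic Point Location (SPL) problem, a learner seeks a point of $[0,1)$ using left/right responses that are independently correct with probability $p\in(1/2,1)$. Hierarchical Stochastic Searching on the Line (HSSL) walks on the tree of dyadic intervals, and succeeds when $p$ exceeds the golden ratio conjugate. We ask which sets of points any walk of this kind can locate at a given $p$. Our schemes remember only their current node, make at most $k$ queries per step, move along tree edges, and can always backtrack. They may pause and randomize, and their tables may depend on the node, on $p$ and on the set of candidate points.

Put $\tau=(p/(1-p))^k$ and $\rho=\sqrt\tau(1+\tau)/2$. We prove that some scheme converges almost surely for every target in a set $E$ if and only if $E$ is covered by countably many compact sets of zero Hausdorff measure in dimension $2\log_2\tau$. Finite expected cumulative error is governed instead by the packing dimension of $E$, with critical value $\log_2\rho$. On the finite tree with $N$ leaves, the best worst-case stationary error is $N^{-\min\{1,\frac12\log_2\rho\}}$, up to a logarithmic factor. For a single table using the three sample points of HSSL, the best threshold is given by the plastic number.

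**Keywords:** Stochastic Point Location, Learning Automata, Controlled Random Walk, Hausdorff Measure, Packing Dimension.

## 1 Introduction

In the SPL problem [11], a Learning Mechanism (LM) proposes points, and an Environment tells it, sometimes falsely, on which side of each the target $\lambda$ lies. The HSSL scheme of Yazidi, Granmo, Oommen and Goodwin [12,13] stores a single dyadic interval. It samples the two endpoints and the midpoint. A decision table then replaces the interval by its parent or by one of its halves. The scheme is asymptotically optimal for $p>(\sqrt5-1)/2\approx0.618$.

What can such a walk still find below this value? We may change the table, and even use a different one at every node. We may also settle for locating the points of a prescribed set $E$. Since the walk has unlimited time, one might expect suitable tables to find every point whenever $p>1/2$.

They cannot. At each reliability there is an exact limit on the size of $E$, expressed by Hausdorff measure. If the mean errors must also be summable, a stricter limit appears, expressed by packing dimension. For the whole interval and three queries per step, the two limits give the thresholds $p\approx0.5288$ and $p\approx0.5533$. The optimal strategies differ as well. For convergence alone, the walk checks only left endpoints for many levels, and then only right endpoints for many more. For summable error, it checks both sides throughout.

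## 2 Related Work

Oommen's walk on a discretized line [11] works for every $p>1/2$, but takes linear time to cross the grid. HSSL was introduced to remove this cost, and a symmetrical variant extends it to deceptive Environments [14]. Backtracking on a noisy search tree goes back to Feige et al. [5], who amplify reliability by repeating queries. With unrestricted memory every $p>1/2$ suffices, and sharp query bounds are known [4,6]. Boczkowski et al. [3] obtain noise thresholds on trees, and study memoryless searchers, in a different model where wrong advice is permanent. We know of no earlier determination of the sets that a memoryless tree walk can locate.

We borrow three ideas. Hellman and Cover [7] bounded finite-memory tests by the likelihood ratio that each transition can carry. They approached their bound with randomized machines that move only on extreme observations; see also [2]. R. Lyons [9] related transience on a tree to the Hausdorff dimension of its boundary, and our use of a Frostman measure as a flow follows that theory. Finally, our growth conditions along rays resemble the descriptions of Hausdorff and packing dimension by betting strategies, due to Lutz and to Athreya et al.; see [1].

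### 2.1 Contributions

All results concern the memoryless schemes defined in Section 3.1.

- We characterize the sets that can be located, including at the critical dimension (Theorem 1). The whole interval can be located exactly when $\tau>\sqrt2$. Even one query per step therefore gives a threshold below that of HSSL.
- We find the critical packing dimension for finite expected cumulative error (Theorem 2).
- We find the optimal exponent of stationary accuracy on finite trees, where tables may depend on the depth of the tree (Theorem 3).
- We give a deterministic table with the best threshold among all single tables on the three HSSL sample points (Theorem 4).

## 3 Relating Hierarchical Search to Fractal Dimension

### 3.1 Definitions

**Hierarchy:** Let $T$ be the infinite binary tree with root $o$. A node $v$ of depth $|v|$ carries a dyadic interval $I_v=[a_v,b_v)$ of length $2^{-|v|}$, with midpoint $m_v$. Its parent is $v^-$, and $T_v$ is the subtree rooted at $v$. An edge is named by its lower node. Let $Q$ be the set of dyadic rationals in $(0,1)$.

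**Environment:** For a target $\lambda\in[0,1)$, the correct response at $x$ is $\mathsf R$ if $\lambda\ge x$, and $\mathsf L$ otherwise. Responses are independently correct with probability $p\in(1/2,1)$. Fix $k\ge1$ and put
$$q=1-p,\qquad t=p/q,\qquad \tau=t^k,\qquad \rho=\sqrt\tau\,(1+\tau)/2 .$$

**Scheme:** A scheme assigns a *table* to every node. A table is a randomized procedure that makes at most $k$ queries, adaptively and anywhere in $[0,1]$. It then moves to the parent, moves to a child, or stays. Only the node is remembered between steps. At each node other than $o$, the move to the parent must have positive probability.

The walk $X_n$ starts at $o$ and has transition probabilities $P_\lambda$. Its estimate is $\lambda(n)=m_{X_n}$.

**Success:** A scheme *locates* $\lambda$ if $\lambda(n)\to\lambda$ almost surely. It has *finite regret* at $\lambda$ if $\sum_n\mathbb E|\lambda(n)-\lambda|<\infty$, which implies that it locates $\lambda$.

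**Ray and Side Subtrees:** Let $\lambda|n$ be the node of depth $n$ whose interval contains $\lambda$. These nodes form the *ray* of $\lambda$. A *side subtree* is a subtree $T_u$ with $u^-$ on the ray and $u$ off it. It is *recurrent* if the walk from $u$ reaches $u^-$ almost surely. Let $j(v)$ be the depth of the last ray node on the path from $o$ to $v$. Then $|m_v-\lambda|\le2^{-j(v)}$.

**Weights:** Set $w_\lambda(o)=1$, and for $v\ne o$ set
$$w_\lambda(v)=w_\lambda(v^-)\frac{P_\lambda(v^-,v)}{P_\lambda(v,v^-)},\qquad c_\lambda(v)=w_\lambda(v^-)P_\lambda(v^-,v)\le w_\lambda(v).$$
The walk is reversible, with measure $w_\lambda$ and edge conductances $c_\lambda$. A node is *reachable* if its weight is positive. This does not depend on $\lambda$.

**Size of a Set:** $\mathcal H^s$ denotes $s$-dimensional Hausdorff measure. The packing dimension $\dim_P E$ is the infimum of those $d$ for which $E$ is covered by countably many sets, each meeting $O(2^{dn})$ intervals of depth $n$ [10, Ch. 5].

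We use three standard facts.

- **(F1)** If $K\subset\mathbb R$ is compact and $\mathcal H^s(K)>0$, then $K$ carries a nonzero finite measure $\sigma$ with $\sigma(I)\le|I|^s$ for all intervals $I$ (Frostman's lemma [10, Ch. 8]).
- **(F2)** A network carrying a nonzero flow of finite energy to infinity is transient [8, Ch. 2]. In particular, a side subtree $T_u$ is not recurrent if $\sum_{v\in T_u}\sigma(I_v)^2/c_\lambda(v)<\infty$ for a nonzero finite measure $\sigma$ on $I_u$. Here $0/0=0$.
- **(F3)** A reachable side subtree is recurrent if it has finite cutsets of arbitrarily small total conductance [8, Ch. 2]. A cutset is a set of edges meeting every infinite descending path from the top of the subtree.

### 3.2 Structure of the Walk and Responses from the Environment

**Lemma 1:** *For every scheme, every $v\ne o$ and all targets $\lambda,\mu$,*
$$w_\lambda(v)\le\tau^{2|v|}w_\mu(v),\qquad c_\lambda(v)\le\tau^{2|v|}c_\mu(v).\tag{1}$$
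*If $\mu\le\lambda\le\nu$, then*
$$w_\lambda(v)\le\rho^{|v|}\sqrt{w_\mu(v)w_\nu(v)}.\tag{2}$$

*Proof.* Fix a move at some node, and abbreviate its probabilities to $P_\mu,P_\lambda,P_\nu$. The likelihood ratio of a transcript under two targets is at most $\tau$. Thus $P_\lambda\le\tau P_\mu$ and $P_\mu\le\tau P_\lambda$, which gives (1).

Now let $\mu\le\lambda\le\nu$. Relative to $\lambda$, a transcript has likelihood ratio $t^i$ under $\mu$ and $t^{i'}$ under $\nu$. Only queries in $(\mu,\lambda]$ contribute to $i$, and only queries in $(\lambda,\nu]$ contribute to $i'$. Hence $|i|+|i'|\le k$, and so
$$t^{(i+i')/2}\ge\tau^{-1/2},\qquad t^i+t^{i'}\le1+\tau .$$
Integrate over the transcripts that produce the move. Cauchy–Schwarz and the arithmetic–geometric mean inequality give
$$\tau^{-1/2}P_\lambda\le\sqrt{P_\mu P_\nu}\le\tfrac12(1+\tau)P_\lambda .$$
Along the path to $v$, apply the left inequality to each descent and the right one to each ascent. This gives (2). ∎

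**Lemma 2:** *Put $R_j=\sum_{n>j}1/c_\lambda(\lambda|n)$. Suppose that $R_0<\infty$ and that all reachable side subtrees are recurrent. Then $\lambda$ is located, and the expected number of visits to $v$ is*
$$G(o,v)=w_\lambda(v)R_{j(v)}.\tag{3}$$
*Conversely, both conditions hold if $\lambda\notin Q$ is located.*

*Proof.* If the reachable side subtrees are recurrent, the walk watched on the ray is a birth-and-death chain with conductances $c_\lambda(\lambda|n)$. This chain is transient exactly when $R_0<\infty$. In that case $j(X_n)\to\infty$, so $\lambda$ is located. The gambler's ruin formula gives $G(o,o)=R_0$, and shows that the walk from a reachable $v$ hits $o$ with probability $R_{j(v)}/R_0$. Reversibility gives $G(o,v)=w_\lambda(v)G(v,o)$, which is (3).

Suppose that $\lambda\notin Q$ is located. The interval of each side subtree is at positive distance from $\lambda$, so every reachable side subtree must be recurrent. If $R_0$ were infinite, the walk would visit $o$ infinitely often, although $m_o\ne\lambda$. ∎

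**Tested Moves:** In the constructions for Theorems 1–3, the LM picks one of the three directions uniformly and runs a test. If the test passes, it moves with a prescribed *acceptance probability*. Otherwise, or if there is no edge in that direction, it stays. We use two kinds of test.

**One-Sided Tests:** On a *left-tested* edge $v$, the LM queries $a_v$ exactly $k$ times. Descent passes if all responses are $\mathsf R$, and ascent passes if all are $\mathsf L$. A *right-tested* edge uses $b_v$, with the responses interchanged.

The edge is *violated* if it is left-tested and $\lambda<a_v$, or right-tested and $\lambda\ge b_v$. On an unviolated edge, descent and ascent pass with probabilities $p^k$ and $q^k$. On a violated edge these probabilities are interchanged.

**Two-Sided Tests:** Each node has a test interval $J_v$ with $I_v\subseteq J_v\subseteq J_{v^-}$ and $J_o=[0,1)$. Except in Theorem 3, $J_v=I_v$. Let $k_v=\lfloor k/2\rfloor$ for even $|v|$ and $k_v=\lceil k/2\rceil$ for odd $|v|$.

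- For descent to $v$, query the left end of $J_v$ exactly $k_v$ times and the right end $k-k_v$ times. Pass if all responses point inward.
- For ascent from $v$, choose an end of $J_v$ by a fair coin and query it $k$ times. Pass if all responses point outward.

Given $g_v\ge0$, accept descent with probability $\min\{1,g_v/\tau\}$ and ascent with probability $\min\{1,\tau/g_v\}$. If $\lambda\in J_v$, the ratio $P_\lambda(v^-,v)/P_\lambda(v,v^-)$ equals $g_v$. If $\lambda$ is left of $J_v$, it equals
$$g_v\,t^{-k_v}\frac{2}{1+\tau}=\frac{g_v}{\rho}\,t^{k/2-k_v}.$$
If $\lambda$ is right of $J_v$, the last exponent changes sign. Along a descending path, once $\lambda$ is outside the test interval it remains on the same side. The factors $t^{\pm(k/2-k_v)}$ therefore cancel in consecutive pairs. So, if the last test interval containing $\lambda$ on the path to $v$ has depth $j$, then
$$w_\lambda(v)\le\sqrt t\;\rho^{\,j-|v|}\prod_x g_x .\tag{4}$$
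The product is over the edges of that path. If $j=|v|$, then $w_\lambda(v)=\prod_x g_x$.

### 3.3 The Sets That Can Be Located

**Theorem 1:** *Let $s=2\log_2\tau$ and $E\subseteq[0,1)$. Some scheme locates every point of $E$ if and only if $E$ is contained in a countable union of compact sets of $\mathcal H^s$-measure zero.*

*Proof of necessity.* Since $Q$ is countable, we may assume that $E$ is nonempty and disjoint from $Q$. Fix $\mu\in E$. For a side subtree $T_u$ of $\mu$ and an integer $M$, put
$$F_{u,M}=\Big\{\lambda\in I_u:\ \sum_{n\ge1}\frac{\tau^{-2n}}{c_\mu(\lambda|n)}\le M\Big\}.$$
By (1) and Lemma 2, these countably many sets cover $E\setminus\{\mu\}$. It suffices to show that each $F=F_{u,M}$ has $\mathcal H^s(\overline F)=0$.

A non-dyadic limit point of $F$ shares arbitrarily long initial segments of its ray with points of $F$. It therefore belongs to $F$, and so $\overline F\setminus F$ is countable.

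Suppose that $\mathcal H^s(\overline F)>0$, and take $\sigma$ from (F1). This measure has no atoms, so it is carried by $F$. Since $\sigma(I_v)\le2^{-s|v|}=\tau^{-2|v|}$,
$$\sum_{v\in T_u}\frac{\sigma(I_v)^2}{c_\mu(v)}\le\int_F\sum_{n\ge1}\frac{\tau^{-2n}}{c_\mu(\lambda|n)}\,d\sigma(\lambda)\le M\sigma(F).$$
By (F2), $T_u$ is not recurrent when the target is $\mu$. It is reachable because $F\neq\emptyset$. This contradicts Lemma 2.

*Proof of sufficiency.* Let $E\subseteq\bigcup_iK_i$, where $K_1\subseteq K_2\subseteq\cdots$ are compact and $\mathcal H^s$-null. Put $D_0=0$. For $i\geq1$, choose a finite set $\Pi_i$ of nodes deeper than $D_{i-1}$, whose intervals partition $[0,1)$, such that
$$\sum_{v\in\Pi_i:\ I_v\cap K_i\ne\emptyset}\tau^{-2|v|}\le4^{-i}\tau^{-2D_{i-1}}.\tag{5}$$
Let $D_i$ be the greatest depth in $\Pi_i$.

To find $\Pi_i$, cover $K_i$ by finitely many short open intervals $U$ with $\sum|U|^s$ sufficiently small. Cover each $U\cap[0,1)$ by at most three node intervals of length at most $|U|$. Keep the maximal ones, and fill the remainder of $[0,1)$ with deep nodes.

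Make the edges with depths in $(D_{i-1},D_i]$ left-tested for odd $i$ and right-tested for even $i$. Define
$$f(v)=\begin{cases}2^i&\text{if }v\in\Pi_i\text{ and }I_v\cap K_i\ne\emptyset,\\ 2^{-i}/|\Pi_i|&\text{if }v\in\Pi_i\text{ and }I_v\cap K_i=\emptyset,\\ 2^{|v|}&\text{if $v$ lies in no }\Pi_i.\end{cases}$$
Let $M_x$ be the sum of $f$ over the edges at $x$. At $x$, accept ascent along edge $v$ with probability $f(v)/M_x$, and descent along edge $v$ with probability $f(v)/(\tau M_x)$.

Put $\kappa=q^k/(3M_o)$, and let $z(v)$ count the violated edges on the path to $v$. The product defining the weights telescopes, and gives
$$c_\lambda(v)=\kappa f(v)\ \text{ on the ray},\qquad c_\lambda(v)\le\kappa\tau f(v)\,\tau^{-2z(v)}\ \text{ everywhere}.$$

Let $\lambda\in E$. Its ray meets each $\Pi_i$ once, and $\lambda\in K_i$ for all large $i$. Hence $R_0<\infty$.

Let $T_u$ be a side subtree to the right of $\lambda$. All its left-tested edges are violated. For odd $i$ with $D_{i-1}\ge|u|$, every $v\in\Pi_i\cap T_u$ therefore has $z(v)\ge|v|-D_{i-1}$. By (5), this cutset has total conductance at most
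$$\kappa\tau\,(2^i4^{-i}+2^{-i}),$$
which tends to zero. So $T_u$ is recurrent by (F3). Even $i$ handle the side subtrees to the left of $\lambda$, and Lemma 2 completes the proof. ∎

**Corollary 1:** *If $\tau\le\sqrt2$, the points located by any given scheme form a meagre set of Lebesgue measure zero. There is a scheme, depending only on $k$, that locates every point whenever $\tau>\sqrt2$.*

*Proof.* For $s\le1$, a compact $\mathcal H^s$-null set is Lebesgue null and hence nowhere dense. This gives the first claim.

For the second, alternate one-sided tests as above, with $D_i=i!$ for $i\ge1$. Accept all ascents, and accept descents with probability $1/\sqrt2$. Then $c_\lambda(\lambda|n)=(q^k/3)(\tau/\sqrt2)^n$, so $R_0<\infty$. In a side subtree, for large $i$ of the appropriate parity, the total conductance at depth $D_i$ is at most
$$2^{D_i}(\tau/\sqrt2)^{D_i}\,\tau^{-2(D_i-D_{i-1})}=(\sqrt2/\tau)^{D_i}\,\tau^{2D_{i-1}}\longrightarrow0 .$$
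Apply (F3) and Lemma 2. ∎

### 3.4 The Sets That Can Be Located with Finite Regret

**Theorem 2:** *Let $E\subseteq[0,1)$.*

*(a) If a scheme has finite regret at every point of $E$, then $\dim_PE\le\log_2\rho$. If also $\rho\le2$, then $E$ is Lebesgue null.*

*(b) If $\dim_PE<\log_2\rho$, then some scheme has finite regret at every point of $E$.*

*(c) There is a scheme, depending only on $k$, such that whenever $\rho>2$ we have $\mathbb E|\lambda(n)-\lambda|\le2e^{-\eta n}$ for all $\lambda$ and $n$, where $\eta=\eta(p,k)>0$.*

*Proof of (a).* Discard from $E$ the points of $Q$. Suppose that $\mu\in E$ and $\mu\notin I_u$. Then $T_u$ lies in a side subtree of $\mu$, on which the error is bounded below. Finite regret and (3) give $\sum_{v\in T_u}w_\mu(v)<\infty$.

Consider the nodes $u$ for which $E$ has a point $\mu$ to the left of $I_u$ and a point $\nu$ to its right. Their intervals cover all but at most two points of $E$. Fix such a $u$, together with $\mu$ and $\nu$. The function $y=\sqrt{w_\mu w_\nu}$ is summable on $T_u$.

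For $\lambda\in E\cap I_u$, Lemma 2 gives $w_\lambda(\lambda|n)\ge c_\lambda(\lambda|n)\to\infty$. By (2), $\lambda$ lies in one of the sets
$$A_m=\{x\in I_u:\ y(x|n)\ge\rho^{-n}\text{ for all }n\ge m\},\qquad m\ge|u| .$$
The sum of $y$ over the nodes of $T_u$ of depth $n$ tends to zero. Hence $A_m$ meets $o(\rho^n)$ intervals of depth $n$. Both claims follow.

*Proof of (b).* By (c), proved below, we may assume that $\rho\le2$. We may also assume that $E\ne\emptyset$. Choose $\gamma\in(1,\rho)$ and a cover $E\subseteq\bigcup_{i\ge1}A_i$ in which $A_i$ meets at most $B_i\gamma^n$ intervals of depth $n$, with $B_i\ge1$. Put
$$y(v)=\sum_{i:\ A_i\cap I_v\ne\emptyset}2^{-i}/B_i .$$
Then $y(v)\le y(v^-)$ and $\sum_{|v|=n}y(v)\le\gamma^n$. Moreover, $y$ is bounded away from zero along the ray of each $\lambda\in E$.

Choose $g\in(1,\rho/\gamma)$. Use two-sided tests with $g_v=g\,y(v)/y(v^-)$, taking $g_v=0$ when $y(v)=0$. Since $g_v\le g$, the ascent probabilities are bounded below. Hence $R_j=O(g^{-j})$ for each $\lambda\in E$. By (4),
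$$\sum_{v:\ j(v)=j}w_\lambda(v)\le\frac{\sqrt t}{y(o)}\sum_{n\ge j}(g\gamma)^n\rho^{\,j-n}=O\big((g\gamma)^j\big).$$
Each reachable side subtree thus has finite weight, and is recurrent by (F3). By (3), the regret is at most a constant times
$$\sum_j2^{-j}g^{-j}(g\gamma)^j=\sum_j(\gamma/2)^j<\infty .$$

*Proof of (c).* Let $\tau_*\approx1.9011$ be the value of $\tau$ at which $\rho=2$. Use two-sided tests with $g_v=g=\tau/\tau_*$. The acceptance probabilities are $1/\tau_*$ and $1$, so they do not involve $p$. For $\tau>\tau_*$ we have $g>1$ and
$$h:=\frac{2g}{\rho}=\frac{4\sqrt\tau}{\tau_*(1+\tau)}<1,$$
because $h$ decreases in $\tau>1$ and equals $1$ at $\tau_*$.

Deleting an edge $v$ leaves one component that does not contain the tail of the ray. Let $W(v)$ be its total weight. The calculation leading to (4) gives
$$W(v)\le\frac{\sqrt t\,w_\lambda(v)}{1-h}\ \text{ off the ray},\qquad W(\lambda|n)\le\frac{\sqrt t}{1-h}\sum_{j<n}g^j .$$
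Also $c_\lambda(v)\ge q^kw_\lambda(v)/3$ and $w_\lambda(\lambda|n)=g^n$. Therefore $W(v)/c_\lambda(v)\le A$ for a constant $A=A(p,k)$.

Define $\Phi(o)=0$, and let $\Phi$ increase by $W(v)/c_\lambda(v)$ when edge $v$ is crossed toward the tail of the ray. Then $\Phi(v)\le A\,j(v)$. At a node $x$, exactly one edge $e$ leads toward the tail. With $e'$ ranging over the other edges at $x$, the expected increment of $\Phi$ is
$$\frac{W(e)-\sum_{e'}W(e')}{w_\lambda(x)}=1 .$$
So $\Phi(X_n)-n$ is a martingale with increments bounded by $A+1$. Azuma's inequality bounds the probability that $\Phi(X_n)\le n/2$, and yields
$$\mathbb E|\lambda(n)-\lambda|\le2^{-n/(2A)}+e^{-n/(8(A+1)^2)} .\qquad∎$$

### 3.5 Accuracy on a Tree of Finite Depth

As in [12], cut the tree at depth $D\ge1$, leaving $N=2^D$ leaves. The stationary law is $\pi_\lambda=w_\lambda/Z_\lambda$, where $Z_\lambda$ is the total weight. Define
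$$\varepsilon_N=\inf_{\text{schemes}}\ \sup_\lambda\ \sum_v\pi_\lambda(v)\,|m_v-\lambda| .$$
The tables may now depend on $D$. A scheme can therefore give up resolution and use its lower levels to collect evidence.

**Theorem 3:** *Let $\beta=\min\{1,\frac12\log_2\rho\}$. With constants depending on $p$ and $k$:*

- *if $\rho<4$, then $\varepsilon_N=\Omega(N^{-\beta}/\log N)$ and $\varepsilon_N=O(N^{-\beta})$;*
- *if $\rho=4$, then $\varepsilon_N=\Omega(1/N)$ and $\varepsilon_N=O(\log N/N)$;*
- *if $\rho>4$, then $\varepsilon_N=\Theta(1/N)$.*

*Proof of the upper bounds.* Put $d=\lfloor\beta D\rfloor$ and use two-sided tests. Down to depth $d$, take $J_v=I_v$ and $g_v=2\rho$. Below depth $d$, take $J_v=J_{v^-}$, with $g_v=2\rho$ for left children and $g_v=0$ for right children. Then $Z_\lambda\ge(2\rho)^D$.

Nodes in $T_{\lambda|d}$ have error at most $2^{-d}$. For $j<d$, each depth $n$ has at most $2^{d-j}$ reachable nodes with $j(v)=j$. By (4), each has weight at most $\sqrt t\,2^n\rho^j$. The stationary error is therefore at most
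$$2^{-d}+2\sqrt t\;2^d\rho^{-D}\sum_{j<d}(\rho/4)^j .$$
This gives all three upper bounds.

*Proof of the lower bounds.* Let a scheme have worst-case error $\varepsilon$. The target $0$ shows that $\varepsilon\ge1/(2N)$.

Consider the targets $0,4\varepsilon,8\varepsilon,\dots$ in $[0,1)$. There are at least $1/(4\varepsilon)$ of them. The sets $B_\lambda=\{v:|m_v-\lambda|<2\varepsilon\}$ are disjoint, and $\pi_\lambda(B_\lambda)\ge1/2$ by Markov's inequality.

By (1), these targets fall into at most $S=\lfloor2D\log_2\tau\rfloor+1$ classes, within each of which $Z_\lambda$ varies by a factor of at most $2$. Take a class of size $M\ge1/(4\varepsilon S)$, with least element $\mu$ and greatest element $\nu$. For $\lambda$ in this class, (2) gives
$$\pi_\lambda(v)\le2\rho^D\sqrt{\pi_\mu(v)\pi_\nu(v)}\le\rho^D\big(\pi_\mu(v)+\pi_\nu(v)\big).\tag{6}$$

Put $m=\lfloor M/3\rfloor$ and suppose that $m\ge1$. Remove the first $m$ and last $m$ targets from the class. Let $B$ be the union of the sets $B_\lambda$ over the remaining targets, of which there are at least $m$. All midpoints of nodes in $B$ are at distance at least $2\varepsilon m$ from both $\mu$ and $\nu$. Hence $\pi_\mu(B)$ and $\pi_\nu(B)$ are at most $1/(2m)$. Summing (6) gives $m/2\le\rho^D/m$.

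Thus $m\le\sqrt2\,\rho^{D/2}$, which also holds if $m=0$. It follows that $M\le3m+2\le7\rho^{D/2}$, and so $\varepsilon\ge\rho^{-D/2}/(28S)$. ∎

### 3.6 The Best Single Table on the Three HSSL Points

Call a scheme *uniform* if it queries $a_v,m_v,b_v$ once each and applies the same, possibly randomized, table at every node. At the root, a move to the parent means staying. HSSL is uniform, and its condition is $t^2>t+1$.

**Table 1.** A uniform scheme. Responses are listed in the order $a_v,m_v,b_v$.

| Next node | Responses |
|---|---|
| Parent | LLR, LRR |
| Left child | RLL |
| Right child | RRL |
| Same node | LLL, LRL, RLR, RRR |

**Theorem 4:** *Some uniform scheme locates every point if and only if $t^3>t+1$. Equivalently, $t$ must exceed the plastic number $1.3247\ldots$, or $p>0.5698\ldots$. In that range Table 1 locates every point, and its stationary error on the tree of depth $D$ tends to zero uniformly in $\lambda$ as $D\to\infty$.*

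*Proof of sufficiency.* Under Table 1, a ray node moves down the ray with probability $p^3$ and up with probability $q^2$. The ratio is $g=t^3/(1+t)>1$. In a side subtree, the depth increases and decreases with the same probability $pq$, so the subtree is recurrent. Lemma 2 applies.

Each level of the side subtree attached at $\lambda|j$ has total weight $pg^j$, and $Z_\lambda\ge g^D$. The stationary error is therefore at most $\sum_{j\le D}2^{-j}(D-j+1)g^{j-D}$, which tends to zero.

*Proof of necessity.* The correct response vector is LLL, RLL, RRL or RRR. Index these cases by $L,0,1,R$. Let $u,\ell,r$, with these indices, be the probabilities of moving to the parent, left child and right child. If every point is located, all of them are positive.

The target $1/3$ has side subtrees on both sides. Their recurrence forces
$$u_L\ge\ell_L+r_L,\qquad u_R\ge\ell_R+r_R .$$
Along a ray, successive conductances have ratio $\ell_0/u_0$ at a binary digit $0$, and $r_1/u_1$ at a digit $1$. By Lemma 2, the target $0$ forces $\ell_0>u_0$. Targets whose expansion repeats the block $1^m0$, with $m$ large, force $r_1\ge u_1$.

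The probabilities $(P_L,P_0,P_1,P_R)$ of any response vector are proportional to $(1,x,xy,xyz)$, for some $x,y,z\in\{t,1/t\}$. Consequently
$$P_L+P_R\le t(P_0+P_1),\qquad \max\{P_0,P_1\}\le\frac{t^2}{1+t}(P_L+P_R).$$
Sum these inequalities over the response vectors, weighted by the table. We obtain
$$u_0+u_1<\ell_0+r_1\le\frac{t^2}{1+t}(\ell_L+r_L+\ell_R+r_R)\le\frac{t^2}{1+t}(u_L+u_R)\le\frac{t^3}{1+t}(u_0+u_1).$$
Hence $t^3>t+1$. ∎

## 4 Numerical Results

Table 2 gives the critical values of $p$ for the whole interval. They are computed from the theorems, and no simulation is involved.

**Table 2.** Critical reliability with $k$ queries per step.

| $k$ | Almost sure convergence ($\tau=\sqrt2$) | Finite regret ($\rho=2$) | Stationary error of order $1/N$ ($\rho=4$) |
|---|---|---|---|
| 1 | 0.5858 | 0.6553 | 0.7708 |
| 2 | 0.5432 | 0.5796 | 0.6471 |
| 3 | 0.5288 | 0.5533 | 0.5997 |
| 4 | 0.5216 | 0.5401 | 0.5752 |
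| large | $\approx\frac12+0.0866/k$ | $\approx\frac12+0.1606/k$ | $\approx\frac12+0.3032/k$ |

With the three queries allowed to HSSL, all three values lie below $0.618$. Below the first of them, uncountable sets can still be located. For example, $k=3$ and $p=0.52$ give $2\log_2\tau\approx0.693$ and $\log_2\rho\approx0.357$. The middle-thirds Cantor set has Hausdorff and packing dimension about $0.631$. One scheme therefore locates all its points in $[0,1)$, but no scheme has finite regret at all of them.

At $p=1/2+\delta$, the last row shows that $\Theta(1/\delta)$ queries per step are necessary and sufficient. Raising the reliability to a fixed level by majority vote takes $\Theta(1/\delta^2)$ queries. This comparison is per step only: our tests pass with probability at most $p^k$, so the walk pauses often when $k$ is large.

## 5 Conclusions

For memoryless walks on the dyadic tree, the reliability of the Environment determines how large a set of targets can be served. Convergence is governed by covers with compact Hausdorff-null sets, and finite regret by packing dimension. The golden ratio is specific to the HSSL table. With pauses, the same three sample points reach the plastic number and no further. General three-query schemes locate every point exactly when $p/(1-p)>2^{1/6}$.

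We have not decided the case $\dim_PE=\log_2\rho$ for general sets, or removed the logarithmic gaps in Theorem 3. The best rate of convergence between the first two thresholds of Table 2 is also open.

## References

1. Athreya, K.B., Hitchcock, J.M., Lutz, J.H., Mayordomo, E.: Effective strong dimension in algorithmic information and computational complexity. SIAM J. Comput. 37 (2007)
2. Berg, T., Ordentlich, O., Shayevitz, O.: Statistical inference with limited memory: a survey. arXiv:2312.15225
3. Boczkowski, L., Feige, U., Korman, A., Rodeh, Y.: Searching trees with permanently noisy advice: walking and query algorithms. arXiv:1611.01403
4. Burnashev, M.V., Zigangirov, K.Sh.: An interval estimation problem for controlled observations. Problemy Peredachi Informatsii 10(3), 51–61 (1974)
5. Feige, U., Raghavan, P., Peleg, D., Upfal, E.: Computing with noisy information. SIAM J. Comput. 23 (1994)
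6. Gu, Y., Xu, Y.: Optimal bounds for noisy sorting. arXiv:2302.12440
7. Hellman, M.E., Cover, T.M.: Learning with finite memory. Ann. Math. Statist. 41 (1970)
8. Lyons, R., Peres, Y.: Probability on Trees and Networks. Cambridge University Press (2016)
9. Lyons, R.: Random walks and percolation on trees. Ann. Probab. 18 (1990)
10. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press (1995)
11. Oommen, B.J.: Stochastic searching on the line and its applications to parameter learning in nonlinear optimization. IEEE Trans. Syst. Man Cybern. B 27 (1997)
12. Yazidi, A., Granmo, O.-C., Oommen, B.J., Goodwin, M.: A hierarchical learning scheme for solving the Stochastic Point Location problem. In: Advanced Research in Applied Artificial Intelligence, LNCS 7345, pp. 774–783. Springer (2012)
13. Yazidi, A., Granmo, O.-C., Oommen, B.J., Goodwin, M.: A novel strategy for solving the stochastic point location problem using a hierarchical searching scheme. IEEE Trans. Cybern. 44 (2014)
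14. Zhang, J., Wang, Y., Wang, C., Zhou, M.: Symmetrical hierarchical stochastic searching on the line in informative and deceptive environments. IEEE Trans. Cybern. 47 (2017)
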